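\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[numbers]{natbib}
\usepackage[ruled]{algorithm2e}
\DontPrintSemicolon

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}

\title{A Sharp Trade-off between Projections and Best Responses\\
in Oracle-based Robust Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The smoothed Frank-Wolfe method of Besan\c{c}on and Kurtz projects onto the uncertainty set in every iteration. We determine how many projections can be replaced by calls to two best-response oracles: a nominal solver, guaranteed to be correct only for scenarios in the uncertainty set, and an adversarial solver, guaranteed to be correct only for feasible solutions. Let $K$ be the product of the Euclidean norm bounds on solutions and scenarios, divided by the additive accuracy. In unrestricted dimension, with $N=e^{\theta\pi K}\ge K^2$ best-response calls and $\theta\le 1$, the optimal number of projections is
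\[
(1-\theta^2+\theta^2\ln\theta^2)\,K^2+O(K\ln K).
\]
Polynomially many best responses save at most $O(\ln^3K)$ out of $K^2$ projections, and the number needed to save all of them is $e^{\pi K}$ up to a polynomial factor. Our algorithm is deterministic. The lower bound holds for randomized algorithms, for 0/1 polytopes, and when projections are replaced by arbitrary convex problems over the uncertainty set.
\end{abstract}

\section{Introduction}
A robust problem is often built on top of a nominal problem for which a solver already exists. Oracle-based algorithms reuse this solver. We study them for
\begin{equation}\label{eq:RO}\tag{RO}
f^*=\min_{x\in\X}f(x),\qquad f(x):=\max_{c\in\U}c^\top x,
\end{equation}
with a compact convex feasible region $\X\subset\R^n$ and a compact convex uncertainty set $\U\subset\R^n$. The main applications have $\X=\conv(\Z)$ with $\Z\subseteq\{0,1\}^n$.

Besan\c{c}on and Kurtz \cite{BK} assume an oracle that solves $\min_{x\in\X}c^\top x$ for each scenario $c\in\U$. They smooth $f$, apply the Frank-Wolfe algorithm, and reach accuracy $\eps$ in $4D^2M^2/\eps^2$ iterations, where $D$ and $M$ are the diameters of $\X$ and $\U$. Smoothing requires a second oracle, since each gradient is a projection onto $\U$. The other general methods in their overview also use a projection or a master problem over $\U$ in every iteration. Evaluating $f$, in contrast, only requires a worst-case scenario for a given feasible solution. We ask how far this weaker operation can replace the projections.

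The answer is expressed by the function
\begin{equation}\label{eq:Psi}
\Psi(K,S):=K^2-S^2-2S^2\ln(K/S)\qquad(0<S\le K),
\end{equation}
extended continuously by $\Psi(K,0)=K^2$ and by $\Psi(K,S)=0$ for $S>K$. Here $K=D_{\max}M_{\max}/\eps$, where $D_{\max}$ and $M_{\max}$ bound the norms of solutions and scenarios. All results concern bounds that are independent of $n$, in a model where each of the two solvers has to be correct only on the other player's set. We prove the following.
\begin{itemize}
\item With $N\ge K^2$ calls to the two solvers, $\Psi(K,\frac1\pi\ln N)+O(K\ln K)$ projections suffice.
\item Every randomized algorithm needs at least $\Psi(K,\frac1\pi\ln N+8)-1$ projections. This holds for 0/1 polytopes, and also if the algorithm may solve any convex problem over $\U$ in place of a projection.
\item In particular, the number of projections in \cite{BK} is optimal up to a constant factor among all algorithms with $e^{o(K)}$ solver calls. Without projections, $\Omega(e^{\pi K})$ solver calls are necessary and $O(K^6e^{\pi K})$ suffice.
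\end{itemize}

\subsection{Preliminaries}
\subsubsection{Notation and Definitions}
We write $\|\cdot\|$ for the Euclidean norm, $B(c,r)$ for a closed ball, $\Pi_C$ for the projection onto $C$, and $H_m$ for the $m$-th harmonic number. An algorithm receives $n$, $\eps$, one scenario $c_0\in\U$, and bounds such that $\X\subseteq B(0,D_{\max})$ and $\U\subseteq B(0,M_{\max})$. We call $K=D_{\max}M_{\max}/\eps$ the \emph{ratio} of the instance. The algorithm \emph{solves} the instance if it returns $x\in\X$ with $f(x)\le f^*+\eps$. It accesses the two sets only through the following oracles, and all other computation is free.
\begin{itemize}
\item The \emph{nominal oracle} maps $c\in\R^n$ to a point of $\X$. If $c\in\U$, this point minimizes $c^\top x$ over $\X$.
\item The \emph{adversarial oracle} maps $x\in\R^n$ to a point of $\U$. If $x\in\X$, this point maximizes $c^\top x$ over $\U$.
\item The \emph{projection oracle} maps $y\in\R^n$ to $\Pi_\U(y)$.
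\end{itemize}
The oracles are fixed maps that belong to the instance. The first has the guarantee assumed in \cite{BK}, and the second provides values and subgradients of $f$ on $\X$. Calls to these two are \emph{best-response calls}. Let $P^*(K,N)$ be the smallest $P$ such that some randomized algorithm with at most $N$ best-response calls and $P$ projections solves every instance of ratio $K$, in every dimension, with probability at least $2/3$.

Our lower bound allows a stronger \emph{master oracle}. Given a convex function $h:\R^n\to\R$, it returns an \emph{optimal pair for $\U$}, meaning $(p,d)$ with
\begin{equation}\label{eq:pair}
p\in\U,\qquad -d\in\partial h(p),\qquad d^\top(c-p)\le0\quad\text{for all }c\in\U .
\end{equation}
Thus $p$ minimizes $h$ over $\U$. Projections and linear optimization in arbitrary directions are special cases. For $h(c)=-\min_{x\in\X'}c^\top x$ with $\X'$ finite, $p$ solves the master problem of constraint generation \cite{BuK}, and $d$ solves the convex hull problem of simplicial decomposition \cite{Bettiol}.

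\subsubsection{Subgradient Algorithms}
The next lemma is the standard application of online gradient descent \cite{Zinkevich} to robust optimization \cite{BenTal}.

\begin{lemma}\label{lem:ogd}
Let $D_{\max}=M_{\max}=1$ and $\sigma>0$, and let $\U'\subseteq\U$ and $\X'\subseteq\X$ be given nonempty finite sets.
\begin{enumerate}
\item[(a)] With $\lceil4/\sigma^2\rceil$ nominal calls one finds $x\in\X$ such that $c^\top x\le f^*+\sigma$ for all $c\in\U'$.
\item[(b)] With $\lceil4/\sigma^2\rceil$ adversarial calls one finds $c\in\U$ and $y\in\X$ such that $c^\top x\ge f(y)-\sigma$ for all $x\in\X'$.
\item[(c)] With $\lceil K^2\rceil$ nominal calls and $\lceil K^2\rceil$ projections one solves \eqref{eq:RO}.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $C$ be compact and convex, $y_1\in C$, and $y_{t+1}=\Pi_C(y_t-\sigma g_t)$ with $\|g_t\|\le1$. For $z\in C$, summing $\|y_{t+1}-z\|^2\le\|y_t-z\|^2-2\sigma g_t^\top(y_t-z)+\sigma^2$ gives
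\[
\frac1R\sum_{t=1}^Rg_t^\top(y_t-z)\le\frac{\|y_1-z\|^2}{2\sigma R}+\frac\sigma2 .
\]
For (a), take $C=\conv(\U')$, onto which we can project without an oracle. Let $-g_t$ be the nominal answer to $y_t$ and let $x$ be the average answer. The claim follows from $-g_t^\top y_t\le f^*$. For (c), do the same with $C=\U$, $\sigma=\eps$ and $y_1=\Pi_\U(0)$, so that $\|y_1-z\|\le1$. For (b), take $C=\conv(\X')$ and let $g_t$ be the adversarial answer to $y_t$. Let $c$ and $y$ be the averages of the $g_t$ and the $y_t$, and use $f(y)\le\frac1R\sum_tg_t^\top y_t$.
\end{proof}

\subsubsection{Oracle-based Optimization and Best Responses}
Table~\ref{tab:overview} compares our results with the methods above. As recalled in \cite{BK}, Frank-Wolfe without smoothing can fail to converge \cite{Nes18}. That example concerns one method and gives no bound for others.

\begin{table}[ht]
\centering
\begin{tabular}{ll|cc}
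Method & Reference & Best-response calls & Projections\\ \hline
Smoothed Frank-Wolfe & \cite{BK} & $4D^2M^2/\eps^2\le64K^2$ & $4D^2M^2/\eps^2\le64K^2$\\
Projected subgradient & \cite{BenTal}, Lemma~\ref{lem:ogd} & $\lceil K^2\rceil$ & $\lceil K^2\rceil$\\
Optimal trade-off & Corollary~\ref{cor:main} & $N\ge K^2$ & $\Psi(K,\frac1\pi\ln N)+O(K\ln K)$\\
Optimal, no projection & Corollary~\ref{cor:ends} & $e^{\pi K+O(\ln K)}$ & $0$
\end{tabular}
\caption{Dimension-independent oracle bounds for \eqref{eq:RO}.}
\label{tab:overview}
\end{table}

The closest work on saving projections is by Thekumparampil et al.\ \cite{MOPES}. For nonsmooth convex problems they need only $O(1/\eps)$ projections, or $O(1/\eps^2)$ linear optimizations and no projection, but they query subgradients outside the feasible set. The domain restriction in our model is therefore essential: if both solvers were correct for all vectors, their second method would solve \eqref{eq:RO} with $O(K^2)$ calls. Recent lower bounds address sparse projection oracles \cite{Garber} and online learning with an unrestricted linear oracle \cite{Sinha,Weibel}.

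Without projections, \eqref{eq:RO} is a zero-sum game with best-response oracles. Hazan and Koren \cite{HK} give nearly tight bounds for such games in terms of the number of strategies. Zhang and Sandholm \cite{ZS} prove exponential lower bounds for the double oracle method \cite{MGB}, using games in which the larger number wins. Assos et al.\ \cite{Assos} bound the length of an alternating double oracle method by the size of a threshold pattern in the payoffs. Their general bound in terms of the sequential fat-shattering dimension specializes to $\exp(O(K^4))$ here. Our inner loop is their alternating scheme, and our hard instance has a threshold payoff matrix.

It is classical that the factorization norm of the $T\times T$ threshold matrix grows as $\frac1\pi\ln T$ \cite{KP,Mathias}, and this is the origin of the constant $\pi$. Our potential function follows the perceptron argument \cite{Novikoff} and dual averaging \cite{Nes09}. Hiding a chain of directions at random is also a known technique; see \cite{WS}. What we add is the interaction between threshold patterns and projections, in both the algorithm and the lower bound, together with a realization by binary solutions. We are not aware of an earlier trade-off between these two types of calls.

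\section{Saving Projections via Best Responses}
Suppose that the two players respond to each other for a long time without finding a good solution. Then their answers must be widely spread. As the solutions lie in a ball, their convex hull contains a short vector, and a short vector permits a long projection step. The following recursion measures this effect.

\subsection{A Recursion}
Let $k\ge1$ and $S>0$, and put $\gamma=1/k$ and $\theta=S/k$. Start with $v_1=1$ and, as long as $v_j>\theta^2$, define
\begin{equation}\label{eq:rec}
\alpha_j=\sqrt{1-\theta^2/v_j},\qquad v_{j+1}=v_j-\gamma^2/\alpha_j^2 .
\end{equation}
Let $J=J(k,S)$ be the number of steps, so that $v_j>\theta^2$ for $j\le J$ and $v_{J+1}\le\theta^2$. It is finite because each step subtracts at least $\gamma^2$.

\begin{lemma}\label{lem:rec}
We have $\Psi(k,S)\le J(k,S)\le\Psi(k,S)+2\ln k+2$, and $J(k,S)=0$ if $S\ge k$.
\end{lemma}
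\begin{proof}
The case $S\ge k$ is immediate. Otherwise, let $F(v)=v-\theta^2-\theta^2\ln(v/\theta^2)$ for $v\ge\theta^2$ and $F(v)=0$ for smaller $v$. This function is convex and differentiable, with $k^2F(1)=\Psi(k,S)$ and $F'(v_j)=\alpha_j^2$ for $j\le J$. Convexity gives $F(v_j)-F(v_{j+1})\le\gamma^2$, and summing over $j\le J$ proves the lower bound.

For the upper bound assume $J\ge3$. For $j\le J-2$, convexity also gives
\[
k^2\bigl(F(v_j)-F(v_{j+1})\bigr)\ge\alpha_{j+1}^2/\alpha_j^2\ge1+\ln(\alpha_{j+1}^2/\alpha_j^2).
\]
Hence $\Psi(k,S)\ge J-2+\ln\alpha_{J-1}^2$. Finally, $v_{J-1}-v_J<1$ implies $\alpha_{J-1}^2>k^{-2}$.
\end{proof}

\subsection{The Spread of Best Responses}
We use Hilbert's inequality \cite{MV}: all $a,b\in\R^m$ satisfy $\bigl|\sum_{l\ne i}a_lb_i/(l-i)\bigr|\le\pi\|a\|\|b\|$.

\begin{lemma}\label{lem:spread}
Let $\gamma,\sigma,S>0$ and $T=\lceil4/\sigma\rceil\lceil e^{\pi S+1}\rceil$. Let $c_1,\dots,c_T$, $x_1,\dots,x_T$, $\bar c$ and $\bar x$ lie in the unit ball, and suppose that $c_l^\top x_i-c_i^\top x_l\ge\gamma+\sigma$ whenever $l>i$. Then
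\[
\max_l\|c_l-\bar c\|\cdot\max_i\|x_i-\bar x\|>\gamma S .
\]
\end{lemma}
\begin{proof}
The numbers $\phi_l=c_l^\top\bar x-\bar c^\top x_l$ lie in $[-2,2]$, so $m=\lceil e^{\pi S+1}\rceil$ of them lie in an interval of length $\sigma$. Keep these indices and renumber them $1,\dots,m$ in their original order. With $\tilde c_l=c_l-\bar c$ and $\tilde x_i=x_i-\bar x$, we obtain for $l>i$
\[
\tilde c_l^\top\tilde x_i-\tilde c_i^\top\tilde x_l=c_l^\top x_i-c_i^\top x_l-\phi_l+\phi_i\ge\gamma .
\]
Therefore
\[
\sum_{l\ne i}\frac{\tilde c_l^\top\tilde x_i}{l-i}\ge\gamma\sum_{r=1}^m\frac{m-r}r=\gamma m(H_m-1)>\pi m\gamma S .
\]
By Hilbert's inequality in each coordinate, followed by the Cauchy-Schwarz inequality, the left side is at most $\pi m\max_l\|\tilde c_l\|\max_i\|\tilde x_i\|$.
\end{proof}

\subsection{Oracle Complexity of the Algorithm}
By scaling we assume $D_{\max}=M_{\max}=1$ and $\eps=1/K$. Algorithm~\ref{alg:main} has one parameter $S>0$. It uses \eqref{eq:rec} with $k=K+1$, and
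\[
\sigma=\frac{\eps-\gamma}3=\frac1{3K(K+1)},\qquad T=\lceil4/\sigma\rceil\lceil e^{\pi S+1}\rceil,\qquad w_j=\frac{\gamma}{\alpha_j^2}\quad(j\le J).
\]

\begin{algorithm}[ht]
\KwData{The three oracles, $c_0\in\U$, $K\ge2$, $S>0$}
$\U'\gets\{c_0\}$, \ $\X'\gets\{\text{nominal answer to }c_0\}$\;
\For{$j=1,\dots,J+1$}{
  \lIf{$j\le J$}{add $p_j=\Pi_\U\bigl(\sum_{i<j}w_i\bar x_i\bigr)$ to $\U'$}
  \For{$t=1,\dots,T$}{
    obtain $(c_{j,t},y_{j,t})$ from Lemma~\ref{lem:ogd}(b) and add $c_{j,t}$ to $\U'$\;
    obtain $x_{j,t}$ from Lemma~\ref{lem:ogd}(a) and add it to $\X'$\;
    evaluate $f(y_{j,t})$ by one adversarial call\;
  }
  $\bar x_j\gets$ the point of minimum norm in $\conv(x_{j,1},\dots,x_{j,T})$\;
}
\Return a point $y_{j,t}$ of smallest value $f(y_{j,t})$
\caption{Best responses with few projections}
\label{alg:main}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $K\ge2$, $S>0$ and $J=J(K+1,S)$. Algorithm~\ref{alg:main} solves every instance of ratio $K$ with $J$ projections and $O\bigl((J+1)K^6e^{\pi S}\bigr)$ best-response calls.
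\end{theorem}
\begin{proof}
There are $(J+1)T$ inner iterations with $O(K^4)$ calls each, which gives the count. Suppose that $f(y_{j,t})>f^*+\eps$ for all $j,t$, and put $\tau=f^*+\eps-\sigma$. Lemma~\ref{lem:ogd} gives
\begin{align}
c_{j,t}^\top x&\ge\tau&&\text{for all $x$ added before $c_{j,t}$},\label{eq:high}\\
c^\top x_{j,t}&\le f^*+\sigma=\tau-\gamma-\sigma&&\text{for all $c$ added before $x_{j,t}$}.\label{eq:low}
\end{align}
Hence Lemma~\ref{lem:spread} applies to the points of each outer iteration. Define
\[
\Phi_j(c)=\|c\|^2-2\sum_{i<j}w_i(c^\top\bar x_i-\tau).
\]
Its minimizer over $\U$ is $p_j=\Pi_\U(\sum_{i<j}w_i\bar x_i)$. We use this notation also for $j=J+1$, where the point is not computed. By optimality of $p_j$,
\begin{equation}\label{eq:growth}
\Phi_j(c)\ge\Phi_j(p_j)+\|c-p_j\|^2\qquad(c\in\U).
\end{equation}
We claim that $\Phi_j(p_j)\ge1-v_j$ implies both $j\le J$ and $\Phi_{j+1}(p_{j+1})\ge1-v_{j+1}$. Since $\Phi_1(p_1)\ge0=1-v_1$, induction then yields a contradiction at $j=J+1$.

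Assume $\Phi_j(p_j)\ge1-v_j$. By \eqref{eq:high}, $c_{j,t}^\top\bar x_i\ge\tau$ for $i<j$, so $\Phi_j(c_{j,t})\le1$. Now \eqref{eq:growth} and the minimum-norm property of $\bar x_j$ give
\[
\|c_{j,t}-p_j\|^2\le v_j,\qquad\|x_{j,t}-\bar x_j\|^2\le1-\|\bar x_j\|^2 .
\]
Lemma~\ref{lem:spread} yields $v_j(1-\|\bar x_j\|^2)>\theta^2$. Thus $j\le J$ and $\|\bar x_j\|\le\alpha_j$. In particular $p_j$ was added to $\U'$, and \eqref{eq:low} gives $p_j^\top\bar x_j\le\tau-\gamma$. For every $c\in\U$ we conclude
\begin{align*}
\Phi_{j+1}(c)&\ge1-v_j+\|c-p_j\|^2-2w_j(c-p_j)^\top\bar x_j+2w_j\gamma\\
&\ge1-v_j-w_j^2\alpha_j^2+2w_j\gamma=1-v_j+\gamma^2/\alpha_j^2=1-v_{j+1}.\qedhere
\end{align*}
\end{proof}

\section{A Matching Lower Bound}
Each step of \eqref{eq:rec} will now become a block of a hard instance. To cross a block, an algorithm has to make either one master call or more than $N$ adversarial calls.

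\subsection{Threshold Payoffs from Two-valued Vectors}
Call a family of vectors \emph{two-valued} if for each coordinate there is $\beta>0$ such that all entries in this coordinate lie in $\{0,\beta\}$. Such a family can later be made binary by copying coordinates. We first show that this restriction does not change the constant $1/\pi$.

\begin{lemma}\label{lem:binary}
For every integer $T\ge2$ there are a two-valued family of unit vectors $q_0,\dots,q_{T-1}$ and vectors $u_0=0,u_1,\dots,u_{T-1}$ such that
\[
u_l^\top q_i=\one[l>i],\qquad\|u_l\|\le\tfrac1\pi\ln T+7 .
\]
\end{lemma}
\begin{proof}
Let $\nu=2T+1$. The coordinates are the arcs $I$ of the cycle $\mathbb Z_\nu$ that have $h\in\{1,\dots,T\}$ elements. Put $\omega_h=(\nu\sin(\pi h/\nu))^{-2}$ and $q_i(I)=\sqrt{\omega_{|I|}}\,\one[i\in I]$ for $i\in\mathbb Z_\nu$. Since $\sin^{-2}x\le x^{-2}+1$ on $(0,\pi/2]$,
\[
\|q_i\|^2=\sum_{h=1}^Th\omega_h\le\frac{H_T}{\pi^2}+\frac18\le\frac{\ln T+3}{\pi^2}.
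\]
The Gram matrix $G$ of these $\nu$ vectors is circulant. Its eigenvalues are $\lambda_0=\sum_hh^2\omega_h\ge T/\pi^2$ and
\[
\lambda_r=\sum_{h=1}^T\omega_h\frac{\sin^2(\pi rh/\nu)}{\sin^2(\pi r/\nu)}=\frac{r(\nu-r)}{2\nu^2\sin^2(\pi r/\nu)}\qquad(1\le r<\nu).
\]
The last step uses the symmetry $h\leftrightarrow\nu-h$ and $\sum_{h=1}^{\nu-1}\sin^2(\pi rh/\nu)/\sin^2(\pi h/\nu)=r(\nu-r)$, which is Parseval's identity for an arc with $r$ elements.

Fix $1\le l<T$. Define $g(i)=1$ for $0\le i<l$, $g(i)=0$ for $l\le i\le T$, and $g(i)=(i-T)/(T+1)$ for $T<i<\nu$. The vector $u_l=\sum_i(G^{-1}g)_iq_i$ satisfies $u_l^\top q_i=g(i)$ and $\|u_l\|^2=g^\top G^{-1}g$.

The nonzero cyclic differences of $g$ are one entry $-1$ and $T+1$ consecutive entries $1/(T+1)$. For $1\le r\le T$, the Fourier coefficients $\hat g_r=\sum_sg(s)e^{-2\pi\mathrm{i}rs/\nu}$ therefore satisfy
\[
2\sin(\pi r/\nu)\,|\hat g_r|\le1+\frac1{(T+1)\sin(\pi r/\nu)}\le1+\frac1r .
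\]
Pairing $r$ with $\nu-r$ and using $|\hat g_0|\le\nu$, we get
\begin{align*}
\|u_l\|^2=\sum_{r=0}^{\nu-1}\frac{|\hat g_r|^2}{\nu\lambda_r}
&\le\frac{\pi^2\nu}T+\sum_{r=1}^T\Bigl(1+\frac1r\Bigr)^2\Bigl(\frac1r+\frac1{\nu-r}\Bigr)\\
&\le3\pi^2+H_T+2\zeta(2)+\zeta(3)+4\le\ln T+40 .
\end{align*}
By the inequality of arithmetic and geometric means, $\|u_l\|\|q_0\|\le(\ln T+21.5)/\pi\le\frac1\pi\ln T+7$. It remains to divide all $q_i$ by their common norm and to multiply all $u_l$ by it.
\end{proof}

\subsection{Oracle Complexity of Arbitrary Algorithms}
\begin{theorem}\label{thm:lower}
Let $K>1$, and let $N\ge1$ and $N',P\ge0$ be integers. Consider a randomized algorithm with at most $N$ adversarial calls, $N'$ nominal calls and $P$ master calls. Suppose that, in every dimension, it solves each instance of ratio $K$ with $\X=\conv(\Z)$, $\Z\subseteq\{0,1\}^n$, with probability at least $2/3$. Then
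\[
P\ge\Psi\bigl(K,\tfrac1\pi\ln N+8\bigr)-1 .
\]
\end{theorem}
\begin{proof}
Put $S=\frac1\pi\ln N+8$ and suppose that the inequality fails. By continuity and Lemma~\ref{lem:rec}, there is $k\in(1,K)$ with $P<b:=J(k,S)-1$. Take $\gamma,\theta,v_j,\alpha_j$ from \eqref{eq:rec}, and let $T=N+1$ and $m=bT$. The vectors of Lemma~\ref{lem:binary} then satisfy $\|u_l\|\le S$.

\paragraph*{Step 1: the blocks.}
Take $b$ disjoint blocks of coordinates. Block $j$ holds copies $q^j_l,u^j_l$ of these vectors and one further coordinate with unit vector $a_j$. Let $\beta_j=\theta/\sqrt{v_j}$, so that $\alpha_j^2+\beta_j^2=1$. For $t=(j-1)T+l$ with $1\le j\le b$ and $0\le l<T$, set
\[
\hat x_t=\alpha_ja_j+\beta_jq^j_l,\qquad
\hat c_t=\sum_{i<j}\frac\gamma{\alpha_i}a_i+\frac\gamma{\beta_j}u^j_l .
\]
Set also $\hat x_m=0$ and $\hat c_m=\sum_{i\le b}(\gamma/\alpha_i)a_i$. Then $\hat c_t^\top\hat x_s=\gamma\one[t>s]$ for $0\le s,t\le m$. All these vectors lie in the unit ball. Indeed, \eqref{eq:rec} gives $\|\hat c_t\|^2\le(1-v_j)+\theta^2/\beta_j^2=1$ for $t<m$, and $\|\hat c_m\|^2=1-v_{b+1}<1$.

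The family $(\hat x_t)$ is two-valued. Let $L_0$ be its number of coordinates, and let $Q>0$ be chosen below. Replace a coordinate with values $\{0,\beta\}$ by $\lceil Q\beta^2\rceil$ copies in the same block. In a solution, an entry $\beta$ becomes $1$ in every copy, and an entry $0$ stays $0$. In a scenario, an entry $y$ becomes $\sqrt Q\beta y/\lceil Q\beta^2\rceil$ in every copy. Keeping the names of the vectors, the $\hat x_t$ are now binary and
\[
\|\hat x_t\|^2\le Q+L_0,\qquad\|\hat c_t\|\le1,\qquad\hat c_t^\top\hat x_s=\Lambda\one[t>s],\quad\text{where }\Lambda=\gamma\sqrt Q .
\]

\paragraph*{Step 2: two instances.}
Add $3m$ coordinates with unit vectors $z_i,z'_i,e_i$ for $1\le i\le m$. We call $z_i$ and $z'_i$ \emph{keys}; the $e_i$ break ties. Let $L$ be the total number of coordinates. For $\eta>0$ define
\[
x_t=\hat x_t+\sum_{i\le t}(z'_i+e_i),\qquad c_t=\hat c_t+\eta\sum_{i\le t}z_i+\eta\sum_{i\le m}e_i .
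\]
The $x_t$ are binary, and
\begin{equation}\label{eq:payoff}
c_t^\top x_s=\Lambda\one[t>s]+\eta s .
\end{equation}
Put $D_{\max}=\sqrt{Q+L_0+2m}$, $M_{\max}=1+3m\eta$ and $\eps=D_{\max}M_{\max}/K$. Since $\gamma>1/K$, we can choose first $Q$ large and then $\eta$ small so that
\begin{equation}\label{eq:gap}
\Lambda>2m\eta+\eps .
\end{equation}
Next choose $\delta>0$ so small that $\Delta:=\delta(\Lambda+2M_{\max}\sqrt L)$ satisfies
\begin{equation}\label{eq:delta}
\frac\Lambda\eta(\delta M_{\max}+m\Delta)+2m\Delta D_{\max}<\eta .
\end{equation}
Finally, take $n\ge L+10(N+N'+P)L/\delta^2$ and place the $L$ coordinates in $\R^n$ by a uniformly random injection. Define
\[
r_t=(m-t)\Delta,\qquad\U_t=\conv\bigcup_{i\le t}B(c_i,r_i),\qquad\U=\U_m .
\]
The two instances have the same uncertainty set $\U$ and the same input, including $c_0$. Their feasible regions are the convex hulls of
\[
\Z^0=\{x_0,\dots,x_{m-1}\}\qquad\text{and}\qquad\Z^1=\Z^0\cup\{x_m\}.
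\]
By \eqref{eq:delta}, $m\Delta\le m\Delta D_{\max}\le\eta$, so the norm bounds are valid. By \eqref{eq:payoff},
\begin{equation}\label{eq:values}
f(x_m)\le m\eta+m\Delta D_{\max}\le2m\eta,\qquad c_m^\top x\ge\Lambda\quad\text{for all }x\in\conv(\Z^0).
\end{equation}
Together with \eqref{eq:gap}, this shows that no point solves both instances.

\paragraph*{Step 3: the oracles.}
Call a coordinate \emph{visible} in a vector $y$ if its entry exceeds $\delta\|y\|$ in absolute value. Ties below are broken by smallest index.

\emph{Nominal oracle.} Given $c$, let $\ell$ be the largest $i$ such that $z_i$ is visible in $c$, or $0$ if there is none. Return the cheapest feasible point among $x_0,\dots,x_\ell$. To check correctness, let $c\in\U$ and $\ell<m$. Write $c=\sum_t\mu_tc_t+\xi$ with convex weights $\mu_t$ and $\|\xi\|\le m\Delta$. As $z_{\ell+1}$ is not visible, $\eta\sum_{t>\ell}\mu_t\le\delta M_{\max}+m\Delta$. For $s>\ell$, \eqref{eq:payoff} and \eqref{eq:delta} give
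\[
c^\top(x_s-x_\ell)\ge\eta-\Lambda\sum_{t>\ell}\mu_t-2m\Delta D_{\max}>0 .
\]

\emph{Adversarial oracle.} Given $x\ne0$, define $\ell$ in the same way from the keys $z'_i$. Return the best of the points $c_i+r_ix/\|x\|$ with $i\le\min\{\ell+1,m\}$. For $x=0$ return $c_0$. To check correctness, let $x=\sum_s\mu_sx_s$ be feasible and let $\ell+1<t\le m$. As $z'_{\ell+1}$ is not visible, $\sum_{s>\ell}\mu_s\le\delta\|x\|$. Hence
\[
(c_t-c_{\ell+1})^\top x\le\Lambda\delta\|x\|\le(r_{\ell+1}-r_t)\|x\| ,
\]
so the ball with index $t$ contains no better scenario.

\emph{Master oracle.} For every compact convex set and every $h$, fix one optimal pair in the sense of \eqref{eq:pair}. Given $h$, return the fixed pair of $\U_t$ for the smallest $t$ for which it is also an optimal pair for $\U$. The index $t=m$ always qualifies.

\paragraph*{Step 4: a common simulation.}
Fix the random seed of the algorithm. We simulate its run, enforcing the three limits on calls, and draw the positions of the coordinates only when needed. The simulation has a \emph{stage} $t$, initially $0$. At stage $t$ we have drawn the positions of all $e_i$, of the keys with index at most $t$, and of the blocks $1,\dots,j$, where $j=\lfloor t/T\rfloor+1$. These determine $c_i$ and $x_i$ for all $i\le t$. Each call is answered as follows and has one \emph{test vector}.
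\begin{itemize}
\item For a nominal call, the test vector is the query. Compute $\ell$ from the keys with index at most $t$ only, and answer as in Step 3. The stage does not change.
\item For an adversarial call, the test vector is the query. Compute $\ell$ from the keys with index at most $t$ only, move to stage $t+1$, and answer as in Step 3.
\item For a master call, let $t^+=jT$ and draw the remaining keys with index at most $t^+$. Since $u_0=0$, this determines $\U_{t^+}$ without block $j+1$. Compute $(p,d)$ by the rule of Step 3 with $\U_{t^+}$ in place of $\U$. The test vector is $d$. Then draw block $j+1$, move to stage $t^+$, and return $(p,d)$.
\end{itemize}
Because $N<T$, the number $\lfloor t/T\rfloor$ always equals the number of master calls made so far. This is at most $P<b$, so $t<m$ throughout.

Say that a test \emph{fails} if some coordinate that is undrawn when the test vector is determined turns out to be visible in it. At most $\delta^{-2}$ positions are visible in any vector. Given the past, each undrawn coordinate is uniform over at least $n-L$ positions. The probability that any test fails is thus at most
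\[
\frac{(N+N'+P)L}{\delta^2(n-L)}\le\frac1{10}.
\]

If no test fails, the simulation agrees with the true run on both instances. For best-response calls, this holds because $\ell$ is computed correctly and $\ell<m$. Consider a master call and an index $i>t^+$. The vectors $c_i$ and $c_{t^+}$ agree on the blocks $1,\dots,j$, on the keys with index at most $t^+$, and on all tie-breaking coordinates. Their difference is therefore supported on coordinates that are not visible in $d$. Consequently
\[
d^\top(c_i-c_{t^+})\le\delta\|d\|\,\|c_i-c_{t^+}\|_1\le2\delta M_{\max}\sqrt L\,\|d\|\le(r_{t^+}-r_i)\|d\| .
\]
This gives $d^\top c_i+r_i\|d\|\le d^\top c_{t^+}+r_{t^+}\|d\|\le d^\top p$, so $(p,d)$ is an optimal pair for $\U$. The pairs with smaller index are not optimal for $\U_{t^+}$, and hence not for $\U$. Thus the true oracle also returns $(p,d)$.

Now average over the seed and the injection. The simulated output solves each of the two instances with probability at least $2/3-1/10>1/2$. So it solves both with positive probability, which contradicts Step 2.
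\end{proof}

The theorem also holds for the min-max-min problem of \cite{BuK}, in which one selects a list of solutions from $\Z$ and pays for the cheapest one in the worst scenario. Whatever the prescribed length of the list, \eqref{eq:values} shows that every list from $\Z^0$ has value at least $\Lambda$, while the optimal value for $\Z^1$ is at most $2m\eta$. The rest of the proof is unchanged.

\subsection{The Trade-off Curve}
\begin{corollary}\label{cor:main}
For all $K\ge2$ and all integers $N\ge K^2$,
\[
P^*(K,N)=\Psi\bigl(K,\tfrac1\pi\ln N\bigr)+O(K\ln K),
\]
with an absolute implied constant. The same formula holds for deterministic algorithms, for 0/1 polytopes, and for master calls in place of projections.
\end{corollary}
\begin{proof}
For $0<S<k$, the partial derivatives of $\Psi(k,S)$ are $2k-2S^2/k$ and $-4S\ln(k/S)$. Both have absolute value at most $2k$. The lower bound thus follows from Theorem~\ref{thm:lower}.

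By Lemma~\ref{lem:rec}, Algorithm~\ref{alg:main} makes at most $CK^8e^{\pi S}$ best-response calls, for an absolute constant $C$. If $N>CK^8$, choose $S=\frac1\pi\ln(N/(CK^8))$. The number of projections is then at most $\Psi(K+1,S)+2\ln(K+1)+2$, which is within the claimed error. If $N\le CK^8$, then $\Psi(K,\frac1\pi\ln N)\ge K^2-O(K\ln K)$, and Lemma~\ref{lem:ogd}(c) suffices.
\end{proof}

For $N=e^{\theta\pi K}$ and $\theta\le1$, the leading term is $(1-\theta^2+\theta^2\ln\theta^2)K^2$. The factor is about $0.76$, $0.40$ and $0.11$ for $\theta=\frac14$, $\frac12$ and $\frac34$. At the two ends of the curve our theorems are more precise than Corollary~\ref{cor:main}.

\begin{corollary}\label{cor:ends}
Let $K\ge2$.
\begin{enumerate}
\item[(a)] If $K^2\le N\le K^a$ for a fixed $a$, then $K^2-O_a(\ln^3K)\le P^*(K,N)\le\lceil K^2\rceil$.
\item[(b)] The smallest $N\ge1$ with $P^*(K,N)=0$ lies between $e^{\pi(K-9)}$ and $O(K^6e^{\pi K})$.
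\end{enumerate}
\end{corollary}
\begin{proof}
Let $S=\frac1\pi\ln N+8$. In (a) we have $S=O_a(\ln K)$, so the claim follows from \eqref{eq:Psi}, Theorem~\ref{thm:lower} and Lemma~\ref{lem:ogd}(c). For (b), the inequality $\ln(K/S)\le K/S-1$ gives $\Psi(K,S)\ge(K-S)^2$ when $S\le K$. By Theorem~\ref{thm:lower}, $P=0$ therefore forces $S\ge K-1$. The upper bound is Theorem~\ref{thm:upper} with parameter $K+1$, for which $J=0$.
\end{proof}

\section{Conclusion}
When the nominal and adversarial solvers are reliable only on the two given sets, the order of the number of projections in smoothed Frank-Wolfe cannot be improved by any dimension-independent method with subexponentially many solver calls. With exponentially many calls projections can be saved, and a single recursion describes both the best algorithm and the hardest instance up to lower-order terms.

The sharp constants refer to norm bounds. For the diameters used in \cite{BK}, our lower bounds carry over with a loss in the constants, and we have not determined the exact curve. Moreover, the dimension of our hard instances exceeds the number of solver calls. The trade-off for a prescribed dimension is not covered by our results.

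\end{document}
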